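# The Record Cost of Private Federated Risk Certification: Optimal Recruitment and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated selective-risk certificate must hold for a declared mixture of heterogeneous clients, each of which privatizes its own messages. We determine, up to constants depending only on the risk target, how many records this takes when the server chooses whom to recruit and how much to request. We fix one acceptance threshold and a level $\alpha\le1/20$, and assume no within-client drift. Privacy is $\rho$-zCDP with $\rho\le1$, enforced by the pathwise per-record filter of Fed-SRC.

For every mixture, the smallest certifiable margin is the sampling width plus an explicit interpolation between the $\ell_{2/3}$ and $\ell_1$ norms of the weights. A nonadaptive design attains it. The lower bound allows arbitrary mechanisms, adaptive recruitment, record reuse, and optional stopping. Margin $\Delta$ never requires more than order $\log(1/\alpha)/(\sqrt\rho\,\Delta^2)$ records, whatever the number of clients.

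We also characterize the cost for each distribution of client risks, assuming binary losses, diffuse weights, and $\Delta$ below a constant multiple of $\rho$. It has order $\log(1/\alpha)\Delta^{-2}(1+\mathcal H/\sqrt\rho)$, where $\mathcal H$ is a Lorentz quasi-norm of the heterogeneity. One certificate attains this without knowing the distribution.

## 1 Introduction

A deployed language model should answer only when the risk of its accepted outputs can be shown to meet a target. Akter, Shihab, and Sharma (2026) provide such a certificate, Fed-SRC, for calibration data held by clients who do not trust the server. It remains valid when the server recruits clients in response to earlier messages, and it transfers to a declared deployment mixture through a total-variation term. Their experiments consume many events and often abstain under strong privacy. This leaves open how much of the cost is necessary.

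Privacy makes recruitment a design problem with two opposing pressures. The noise in one private average falls as the inverse of the batch size, which favors a few large batches. Heterogeneity favors many clients, because no client can speak for the others. The server can also adapt, returning only to clients whose first messages look informative. Lower bounds that fix the local sample sizes in advance do not cover these choices.

**Contributions.** For one threshold and stable client laws, we give two pairs of matching bounds.

- Theorem 1 gives the optimal margin for every weight vector, in the worst case over client laws. With many equally weighted clients, privacy multiplies the record cost by $\rho^{-1/2}$. Privatizing each record separately multiplies it by $\rho^{-1}$.
- Theorem 2 gives the optimal cost for every distribution of client risks, for binary losses, small margins, and diffuse weights. In that regime, privacy costs only a constant factor exactly when a heterogeneity index is $O(\sqrt\rho)$.

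Both lower bounds follow from one inequality, Lemma 3. It limits what a fully interactive protocol learns about a client in terms of the random number of records that the client supplies.

## 2 Closest Work

Fed-SRC supplies our contrast, deployment target, and privacy accountant, and proves no lower bound (Akter et al., 2026). Yu and Liu (2026) give a non-private variance-adaptive certificate, together with a limitation result for one particular construction.

For $K$ clients with $n$ records each, the familiar federated privacy error has order $1/(n\sqrt{\rho K})$. Lower bounds of this type fix the local sample sizes (Duchi et al., 2018; Lowy and Razaviyayn, 2023; Cai et al., 2025; Auddy et al., 2026). Cummings et al. (2022) treat heterogeneous users with given sample sizes under user-level privacy. Lin et al. (2023) construct private intervals for a given stratified design, and Chen et al. (2025) optimize stratum sizes for specified mechanisms. We know of no earlier bound that is optimal over both mechanisms and adaptive designs.

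Many of our tools have precedent.

- Combining a census of large units with a sample of small ones is classical (Cochran, 1977).
- Our second design uses multilevel Monte Carlo with randomized levels and adaptive inner sampling (Giles, 2008; Rhee and Glynn, 2015; Giles and Haji-Ali, 2019), followed by betting (Waudby-Smith and Ramdas, 2024).
- The lower bounds use couplings (Karwa and Vadhan, 2018; Acharya et al., 2021) and the product structure of transcripts (Bar-Yossef et al., 2004).
- The nearest lower-bound strategy is that of Lee and Valiant (2021). They reduce non-private adaptive estimation over many coins to the information gained per flip of one coin.

A $2/3$-norm also governs identity testing, for different reasons (Valiant and Valiant, 2017). Our contribution is the two characterizations and the inequality that makes them tight.

## 3 Problem Setup

### 3.1 The contrast is a weighted mean

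Fix a risk target $r_\star\in(0,1)$ and an acceptance threshold. A record has acceptance indicator $A$, loss $\ell\in[0,1]$, and contrast
$$D=A(\ell-r_\star)\in\mathcal I:=[-r_\star,1-r_\star].$$
Client $k\in[K]$ has an i.i.d. stream of records with law $P_k$, independent of the other streams. We call $(P_k)$ the *population*. The declared weights $w_1\ge\dots\ge w_K>0$ sum to one. Put
$$\mu_k=\mathbb E_{P_k}D,\qquad d=\sum_kw_k\mu_k .$$
When acceptance is positive, the selective risk of the mixture is at most $r_\star$ exactly when $d\le0$. Certifying an acceptance floor $a_{\min}$ is the same problem for the variable $a_{\min}-A$.

A *binary client* with contrast $\mu$ accepts every output and has Bernoulli$(r_\star+\mu)$ loss. All our hard instances consist of binary clients.

### 3.2 Recruitment and the privacy filter

A protocol proceeds in rounds. In round $s$, the server uses the transcript and public randomness to do three things.

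1. It selects a client and enrolls any number of further records from that client's stream.
2. It selects a subset $I_s$ of that client's enrolled records, old or new.
3. It receives the output of a $\rho_s$-zCDP mechanism of its choice, applied to $I_s$.

On every path, each record $i$ must satisfy $\sum_{s:i\in I_s}\rho_s\le\rho$. This is the pathwise filter of Fed-SRC. The server may stop at any time and either *fire* or abstain. If $n_k$ records are enrolled at client $k$, the *cost* is $\sum_kn_k$, so reuse is free.

We use replacement adjacency. The zero-out adjacency of Fed-SRC rescales $\rho$ by at most four, and our designs satisfy both versions.

### 3.3 Desired guarantee

A certificate is *valid* if it fires with probability at most $\alpha$ at every population with $d>0$. It *certifies margin* $\Delta$ if it also fires with probability at least $1/2$ at every population with $d\le-\Delta$. Let $\Delta^\star(N)$ be the infimum of the margins certified at cost at most $N$.

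Throughout, $\alpha\le1/20$, $0<\rho\le1$, and
$$L=\log(1/\alpha),\qquad \varepsilon=\sqrt\rho,\qquad \tau_l=2^{-l}.$$
Here $\varepsilon$ is only shorthand for $\sqrt\rho$. The constants $c,C>0$ depend only on $r_\star$ and may change between occurrences.

## 4 Two Recruitment Designs

### 4.1 A scalar release

A *probe* of size $n$ releases the mean contrast of $n$ fresh records plus $\mathcal N(0,1/(2\rho n^2))$ noise. It is $\rho$-zCDP. By Hoeffding's lemma, it is sub-Gaussian about $\mu_k$ with variance proxy
$$\frac1{4n}+\frac1{2\varepsilon^2n^2}.\tag{1}$$
For $\varepsilon/2\le\tau\le1$, a *$\tau$-probe* is a probe of size $\lceil1/(\varepsilon\tau)\rceil$. Its proxy is at most $\tau^2$ and its cost is at most $2/(\varepsilon\tau)$. Both designs use only probes, so both satisfy the filter.

### 4.2 Census and sample

Fix a budget $N$ and an index $0\le j\le K$. Put
$$S=\sum_{k\le j}w_k^{2/3},\qquad a_k=\frac N8\Bigl(w_k+\frac{w_k^{2/3}}S\Bigr)\quad(k\le j).$$
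Each client in the census $\mathcal C=\{k\le j:a_k\ge1\}$ sends one probe $Y_k$ of size $\lceil a_k\rceil$. Let $\Omega$ be the total weight outside $\mathcal C$.

If $\varepsilon N\ge8L$ and $\Omega>0$, draw $M=\lfloor\varepsilon N/4\rfloor$ clients outside $\mathcal C$, independently with probabilities $w_k/\Omega$. Take a $1$-probe at each draw, and let $\bar Y$ be the average. Otherwise take no sample, and set $\bar Y=1-r_\star$ and $M=\infty$. The certificate fires if
$$\sum_{k\in\mathcal C}w_kY_k+\Omega\bar Y+\sqrt{2LV}\le0,\qquad V=\frac2N+\frac{32S^3}{(\varepsilon N)^2}+\frac{\Omega^2}M.\tag{2}$$

### 4.3 Multilevel screening

The second design spends few records on clients that resemble the majority. It first picks a center $\theta$, which is subtracted from all later probes.

The routine $\mathrm{Screen}(k,\tau,s)$ takes successive $\tau$-probes from client $k$. It returns $0$ as soon as their running mean has absolute value at most $4\tau$. If this has not happened after $s$ probes, it returns their mean, projected onto $[-1,1]$.

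**Protocol summary.** The input is a margin $\Delta\le\rho$. Let $J\ge1$ be the smallest index with $\tau_J\le\varepsilon$, so that $\tau_J\ge\varepsilon/2$. The constants $C_1,C_2$ are fixed in Appendix A.4.

1. *Center.* Draw a client from $w$ and take a $\tau_J$-probe. Its projection onto $\mathcal I$ is $\theta$.
2. *Pilot.* Draw $\lceil C_1L/\varepsilon^2\rceil$ clients independently from $w$, and take a centered $\tau_J$-probe $Y$ at each draw. For $1\le l\le J$, let $\hat\nu_l$ be the average of $\min\{Y^2/\tau_l^2,1\}$. Set
$$\delta_l=(\tau_J/\tau_l)^{3/2},\qquad\beta_l=\hat\nu_l+\delta_l,\qquad q_l=\tau_l^{3/2}\sqrt{\beta_l},\qquad\Sigma=\sum_{l=1}^J\sqrt{\tau_l\beta_l}.$$
3. *Levels.* For a client $k$, define $X_0=0$ and $X_l=\mathrm{Screen}(k,\tau_l,\lceil\log(6/\beta_l)\rceil)$ for $0<l<J$. Let $X_J$ be one centered $\tau_J$-probe, projected onto $[-1-\rho/\Delta,\,1+\rho/\Delta]$.
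4. *Increments.* With probability $q_l$, select level $l$, draw a client from $w$, generate only its $X_l$ and $X_{l-1}$, and set
$$\zeta=\theta+\Delta/4+(X_l-X_{l-1})/q_l.$$
With the remaining probability, set $\zeta=\theta+\Delta/4$.
5. *Betting.* Put $z=\Delta/(16C_2\Sigma)$. Generate up to $T=\lceil8L/(z\Delta)\rceil$ increments with fresh randomness and records. Fire if $\prod_i(1-z\zeta_i)$ reaches $1/\alpha$.

## 5 Guarantees

Write $\|w_{\le j}\|_{2/3}=(\sum_{k\le j}w_k^{2/3})^{3/2}$ and $\|w_{>j}\|_1=\sum_{k>j}w_k$.

**Theorem 1 (Optimal margin for every declared mixture).** *For every $K$, every $w$, and every $N\ge L$, we have $c\,\omega(N)\le\Delta^\star(N)\le C\,\omega(N)$, where*
$$\omega(N)=\sqrt{\frac LN}+\min_{0\le j\le K}\left\{\frac{\sqrt L}{\varepsilon N}\|w_{\le j}\|_{2/3}+\min\Bigl\{1,\sqrt{\frac L{\varepsilon N}}\Bigr\}\|w_{>j}\|_1\right\}.\tag{3}$$
*Census and sample attains the upper bound with firing probability at least $1-\alpha$. The lower bound also holds if only the expected cost at each population is limited to $N$.*

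Thus adaptivity and reuse gain at most a constant factor in the worst case. To describe individual populations, define the *heterogeneity index* of a law $F$ on $\mathcal I$ by
$$\mathcal H(F)=\inf_{\theta\in\mathcal I}\left(\int_0^1\sqrt{\frac{F(|\mu-\theta|>t)}t}\,dt\right)^2.\tag{4}$$
This is the Lorentz $L^{1,1/2}$ distance from the constants. It satisfies
$$\inf_{\theta\in\mathcal I}\mathbb E_F|\mu-\theta|\le\mathcal H(F)\le16\,\mathrm{sd}(F).\tag{5}$$
Let $F_{w,\mu}$ denote the law of $\mu_k$ when $k$ is drawn from $w$.

**Theorem 2 (Optimal cost for every heterogeneity law).**

*(a) Let $0<\Delta\le\rho$, with any weights. Multilevel screening is valid, and it fires with probability at least $1-2\alpha$ whenever $d\le-\Delta$. At every population, its expected cost is at most*
$$\frac{CL}{\Delta^2}\Bigl(1+\frac{\mathcal H(F_{w,\mu})}\varepsilon\Bigr).$$

*(b) Let $0<\Delta\le c\rho$ and $\sum_kw_k^2\le\Delta^2/L$. Let $F$ be any law on $\mathcal I$ with mean $-2\Delta$. Let the clients be binary, with contrasts drawn independently from $F$. Every valid certificate that fires with probability at least $1/2$, even one designed for $F$, has expected cost at least*
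$$\frac{cL}{\Delta^2}\Bigl(1+\frac{\mathcal H(F)}\varepsilon\Bigr).$$
*Multilevel screening matches this cost up to a constant and fires with probability at least $1-3\alpha$. In (b), probabilities and expectations include the draw of the contrasts.*

The following lemma drives both lower bounds. We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Lemma 3 (Information saturates at each client).** *Fix a protocol with a bounded number of rounds and binary clients. Fix a client $k$ and independent priors on the other contrasts. Let $\mathbb P,\mathbb P'$ be the transcript laws for two values of $\mu_k$ at distance $t$, and put $\phi(n)=\rho(t^2n^2+tn)$. For every $\Lambda\ge\log2$,*
$$\mathrm{KL}\bigl(\mathbb P\,\big\|\,e^{-\Lambda}\mathbb P+(1-e^{-\Lambda})\mathbb P'\bigr)\le9\,\mathbb E_{\mathbb P}\min\{\Lambda,\phi(n_k)\}.\tag{6}$$
*Moreover,*
$$h^2(\mathbb P,\mathbb P')\le144\,\mathbb E_{\mathbb P}\min\{1,\phi(n_k)\}.\tag{7}$$

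Information can grow quadratically in $n_k$, but only until the client's type is identified. The information *per record* is therefore bounded under any stopping rule. The right sides involve only $\mathbb P$, which lets us charge the detection of rare clients to the records spent on typical ones. All proofs are in Appendix A.

## 6 Consequences

### 6.1 How far the Fed-SRC width can be improved

Suppose $j$ distinct clients have released under Fed-SRC, using $N$ records in total. Its noise variance is at least $j/\rho$, and its transfer term is at least the weight of the silent clients. Under any schedule, the correction it adds to the empirical contrast is therefore at least
$$\frac{\sqrt{jL}}{\varepsilon N}+\|w_{>j}\|_1 .$$
Equation (3) improves both parts. It replaces $\sqrt j$ by $\|w_{\le j}\|_{2/3}\le\sqrt j$, and it multiplies the tail weight by a factor that vanishes as $N$ grows.

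The table evaluates these expressions for fixed $\alpha$ and small $\Delta$. It omits the common sampling cost $\Delta^{-2}$. In the last two rows, $K$ is sufficiently large and constants may depend on $s$.

| Weights | Optimal privacy cost | Lower bound for Fed-SRC width $\Delta$ |
|---|---|---|
| $w_k=1/K$ | $\varepsilon^{-1}\min\{\sqrt K\Delta^{-1},\Delta^{-2}\}$ | $\varepsilon^{-1}\sqrt K\Delta^{-1}$ |
| $w_k\propto k^{-s}$, $1<s<3/2$ | $\varepsilon^{-1}\Delta^{-2/(2s-1)}$ | $\varepsilon^{-1}\Delta^{-(2s-1)/(2s-2)}$ |
| $w_k\propto k^{-s}$, $s>3/2$ | $\varepsilon^{-1}\Delta^{-1}$ | $\varepsilon^{-1}\Delta^{-(2s-1)/(2s-2)}$ |

At $s=5/4$, the exponent of $1/\Delta$ in the privacy cost falls from $3$ to $4/3$. No protocol in the model lowers it further.

### 6.2 Between-client variance does not determine the cost

Classical two-stage sampling averages one probe of size $n$ per sampled client. Its cost times its variance is at least
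$$n\,\mathrm{sd}(F)^2+\frac1{2\rho n}\ge\frac{\sqrt2\,\mathrm{sd}(F)}\varepsilon.$$
Theorem 2 replaces the standard deviation by $\mathcal H(F)$, which can be much smaller.

For example, suppose a small fraction $p$ of clients lies at constant distance from an otherwise homogeneous federation. Then $\mathrm{sd}(F)\asymp\sqrt p$ and $\mathcal H(F)\asymp p$. At $p=\varepsilon$, screening attains the non-private order $L/\Delta^2$. Two-stage averaging loses a factor of order $\varepsilon^{-1/2}$ at every batch size.

## 7 Discussion and Conclusion

For a fixed threshold, the growth of the Fed-SRC width with the number of clients is avoidable. A privacy cost caused by heterogeneity remains. Theorem 1 locates that cost in the declared weights, and Theorem 2 locates it, for small margins, in the tails of the client risks. Worst-case optimality needs only a randomized design chosen in advance. Predictable recruitment then lets one certificate pay only for the heterogeneity actually present, while remaining valid for all populations.

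## Limitations

We do not optimize over a threshold grid or treat within-client drift. The constants are not tuned, and we report no experiments.

The lower bounds use the pathwise filter and messages attributed to their senders. They do not cover secure aggregation, shuffling, or privacy averaged over the server's recruitment coins. Theorem 2 claims no optimality for larger margins or concentrated weights.

The designs take a budget or margin as input. Restarting census and sample at budgets $2^i$ and levels $\alpha/(i+1)^2$, $i\ge1$, gives an anytime certificate with $L$ replaced by $L+O(\log\log N)$. We do not prove that this extra term is optimal.

## Ethical Considerations

A certificate for a mixture can coexist with high risk at a lightly weighted client, and our designs may never contact that client. It should not be presented as a guarantee for each participant.

## References

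- J. Acharya, Z. Sun, and H. Zhang. 2021. Differentially private Assouad, Fano, and Le Cam. *ALT*.
- S. Akter, I. F. Shihab, and A. Sharma. 2026. Private anytime selective-risk certification for federated retrieval-augmented generation: Guarantees and empirical limits. arXiv:2608.07913.
- A. Auddy, X. Peng, and S. Paul. 2026. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. 2004. An information statistics approach to data stream and communication complexity. *JCSS*.
- M. Bun and T. Steinke. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- T. T. Cai, A. Chakraborty, and L. Vuursteen. 2025. The cost of adaptation under differential privacy: Optimal adaptive federated density estimation. arXiv:2512.14337.
- Y.-W. Chen, R. Pasupathy, and J. A. Awan. 2025. Optimal survey design for private mean estimation. arXiv:2501.18121.
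- W. G. Cochran. 1977. *Sampling Techniques*, third edition. Wiley.
- R. Cummings, V. Feldman, A. McMillan, and K. Talwar. 2022. Mean estimation with user-level privacy under data heterogeneity. *NeurIPS*.
- J. C. Duchi, M. I. Jordan, and M. J. Wainwright. 2018. Minimax optimal procedures for locally private estimation. *JASA*.
- M. B. Giles. 2008. Multilevel Monte Carlo path simulation. *Operations Research*.
- M. B. Giles and A.-L. Haji-Ali. 2019. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA JUQ*.
- V. Karwa and S. Vadhan. 2018. Finite sample differentially private confidence intervals. *ITCS*.
- J. C. H. Lee and P. Valiant. 2021. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.
- S. Lin, M. Bun, M. Gaboardi, E. D. Kolaczyk, and A. Smith. 2023. Differentially private confidence intervals for proportions under stratified random sampling. arXiv:2301.08324.
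- A. Lowy and M. Razaviyayn. 2023. Private federated learning without a trusted server: Optimal algorithms for convex losses. *ICLR*.
- C.-H. Rhee and P. W. Glynn. 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research*.
- G. Valiant and P. Valiant. 2017. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*.
- I. Waudby-Smith and A. Ramdas. 2024. Estimating means of bounded random variables by betting. *JRSS B*.
- X. Yu and J. Liu. 2026. A joint finite-sample certificate for adaptive selective conformal risk control. arXiv:2606.08517.

## A Proofs

### A.1 Preliminaries

We use $h^2\le\mathrm{KL}\le\chi^2$ and group privacy (Bun and Steinke, 2016). The latter states that if two inputs of a $\rho_s$-zCDP mechanism differ in $m$ records, the output laws have KL divergence at most $\rho_sm^2$.

In the lower bounds, $\mathbb P_0$ and $\mathbb P_1$ are the transcript laws under a *safe* and an *unsafe* prior. Under each prior, the clients are binary with independent contrasts.

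**Testing.** Suppose a protocol fires with probability at least $0.4$ under $\mathbb P_0$ and at most $2\alpha$ under $\mathbb P_1$. Data processing and $L\ge\log20$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge0.4\log(0.2/\alpha)+0.6\log0.6\ge L/20.\tag{8}$$
In our applications the first probability exceeds $0.47$. We may therefore truncate the protocol after a large fixed number of rounds and abstain. This preserves validity and does not increase cost.

**Additivity.** Let $\mathbb P^{(k)}$ use the unsafe prior at client $k$ and the safe prior elsewhere. Then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P^{(k)}).\tag{9}$$
To see this, take densities relative to the protocol run on all-zero losses. They exist and are positive by group privacy. Given the records, the density is a product over messages, and each factor involves the records of one client. Integrating over independent clients leaves one factor per client. Hence $d\mathbb P_0/d\mathbb P_1=\prod_kd\mathbb P_0/d\mathbb P^{(k)}$, which gives (9).

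**Sampling.** Revealing each record when it is enrolled can only increase divergence. For two fixed populations, the chain rule therefore gives
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\sum_k\mathbb E_{\mathbb P}[n_k]\,\mathrm{KL}(P_k\|P_k').\tag{10}$$

**Proof of (5).** Put $G(t)=F(|\mu-\theta|>t)$ and $I=\int_0^1\sqrt{G(t)/t}\,dt$. Since $G$ is nonincreasing, $I\ge2\sqrt{tG(t)}$ for all $t\le1$. Thus
$$\mathbb E_F|\mu-\theta|=\int_0^1\sqrt{G(t)/t}\,\sqrt{tG(t)}\,dt\le I^2/2.$$
For the upper bound, let $\theta$ be the mean and integrate $\sqrt{G(t)}\le\min\{1,\mathrm{sd}(F)/t\}$. ∎

### A.2 Proof of Lemma 3

Assume $t>0$. Stop the protocol just before any enrollment that would make $\phi(n_k)>\Lambda$. Let $E$ be the event that this occurs, $\bar n$ the stopped count, and $\bar{\mathbb P},\bar{\mathbb P}'$ the stopped laws. Put $\kappa=\mathrm{KL}(\bar{\mathbb P}\|\bar{\mathbb P}')$.

Couple the two streams of client $k$ as i.i.d. pairs that disagree with probability $t$, and run the protocol on the first stream. Let $m$ count the disagreements among the first $\bar n$ pairs. Let $m_s$ count those used in message $s$. On every path, the filter gives
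$$\sum_s\rho_sm_s^2\le m\sum_s\rho_sm_s\le\rho m^2.$$
Condition on all streams, apply the chain rule and group privacy, and then use joint convexity. This yields $\kappa\le\rho\,\mathbb Em^2$.

Whether record $i$ is enrolled is decided before pair $i$ or any later pair is used. Since $\bar n$ is bounded, Wald's second identity gives $\mathbb E(m-t\bar n)^2\le t\,\mathbb E\bar n$. Therefore
$$\kappa\le2\,\mathbb E\phi(\bar n)\le2\,\mathbb E_{\mathbb P}\min\{\Lambda,\phi(n_k)\}.$$

Let $R=d\bar{\mathbb P}'/d\bar{\mathbb P}$. On $E$, the log-likelihood ratio in (6) is at most $\Lambda$. Outside $E$, the stopped transcript is the full transcript, and concavity bounds the log-likelihood ratio by $(1-e^{-\Lambda})\log(1/R)$. Next,
$$\mathbb E_{\mathbb P}[\mathbf 1_{E^c}\log(1/R)]=\kappa+\mathbb E_{\mathbb P}[\mathbf 1_E\log R]\le\kappa+\mathbb P'(E)-\mathbb P(E).$$
Because $(\sqrt{\mathbb P'(E)}-\sqrt{\mathbb P(E)})^2\le\kappa$, we have $\mathbb P'(E)\le2\mathbb P(E)+2\kappa$. The divergence in (6) is thus at most $(\Lambda+1)\mathbb P(E)+3\kappa$. Finally, $\Lambda\mathbb P(E)\le\mathbb E_{\mathbb P}\min\{\Lambda,\phi(n_k)\}$ and $7+1/\log2<9$. This proves (6).

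For nonnegative $f,g$, we have $|\sqrt f-\sqrt g|\le4|\sqrt f-\sqrt{(f+g)/2}|$. Hence $h^2(f,g)\le16\,\mathrm{KL}(f\|(f+g)/2)$. Taking $\Lambda=\log2$ in (6) gives (7). ∎

### A.3 Proof of Theorem 1

**Upper bound.** Use the minimizing $j$ in (3). The census costs at most $2\sum_ka_k\le N/2$. The sample, when taken, costs at most $2M/\varepsilon\le N/2$.

By (1), the census sum has variance proxy at most
$$\sum_{k\in\mathcal C}w_k^2\Bigl(\frac1{4a_k}+\frac1{2\varepsilon^2a_k^2}\Bigr)\le\frac2N+\frac{32S^3}{(\varepsilon N)^2}.$$
Each sampled probe has proxy at most $1$, of which $3/4$ comes from (1) and $1/4$ from the choice of client. The estimate in (2) therefore has proxy $V$. Its mean is $d$ if a sample is taken and lies in $[d,d+\Omega]$ otherwise.

The lower sub-Gaussian tail gives validity. The upper tail gives firing with probability at least $1-\alpha$ whenever $-d$ is at least
$$C\Bigl(\sqrt{\frac LN}+\frac{\sqrt L\,S^{3/2}}{\varepsilon N}+\Omega\min\Bigl\{1,\sqrt{\frac L{\varepsilon N}}\Bigr\}\Bigr).$$
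A client $k\le j$ outside the census has $w_k^{1/3}<\sqrt{8S/N}$. Hence $\Omega\le\|w_{>j}\|_1+S^{3/2}\sqrt{8/N}$. Since $\varepsilon\le1$, the display is at most $C\omega(N)$.

**Lower bound, sampling term.** Compare $\mu_k\equiv-\Delta$ with $\mu_k\equiv\Delta$, where $\Delta=c\sqrt{L/N}$. By (10), the divergence is at most $CN\Delta^2$. For small $c$, (8) shows that this margin cannot be certified.

**Lower bound, privacy term.** Put
$$t_0=\min\{r_\star,1-r_\star\},\qquad\gamma=\frac{c_1L}{\varepsilon N},\qquad\psi(\lambda)=\min\{\lambda^2,\sqrt\lambda\},$$
where $c_1$ is a small constant. Define
$$\Gamma(y)=\min\bigl\{(\gamma y)^{2/3},\ y\min\{1,\sqrt\gamma\}\bigr\}.$$
Choose $z>0$ with $\sum_k\Gamma(zw_k)=6L/t_0$. Set $y_k=zw_k$ and $\Delta=L/z$.

*Step 1: the margin $\Delta$ is large enough.* The first expression attains the minimum in $\Gamma(y_k)$ on a prefix $k\le j$. For this $j$,
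$$\|w_{\le j}\|_{2/3}\le\frac{(6L/t_0)^{3/2}}{\gamma z},\qquad\min\{1,\sqrt\gamma\}\,\|w_{>j}\|_1\le\frac{6L}{t_0z}.$$
Substituting $\gamma$ shows that the minimum in (3) is at most $C\Delta$. It remains to prove that margin $\Delta$ cannot be certified.

*Step 2: a scale and a tilt for each client.* For every $y>0$, there are $t\in(0,t_0]$ and $\lambda>0$ such that
$$yt\le\lambda,\qquad t\psi(\lambda)=\gamma,\qquad yt\min\{1,\lambda\}\ge t_0\Gamma(y).\tag{11}$$
Indeed, let $\lambda_0=\psi^{-1}(\gamma/t_0)$.

- If $yt_0\le\lambda_0$, take $(t,\lambda)=(t_0,\lambda_0)$. Then $\min\{1,\lambda_0\}\ge\min\{1,\sqrt\gamma\}$.
- Otherwise, solve $\lambda\psi(\lambda)=\gamma y$ and take $t=\lambda/y$. Since $yt_0\psi(yt_0)>\gamma y$, we have $t<t_0$. Also $yt\min\{1,\lambda\}=\min\{\lambda,\lambda^2\}=(\gamma y)^{2/3}$.

Let $(t_k,\lambda_k)$ correspond to $y_k$. Under the safe prior, $\mu_k=-t_k$ with probability $e^{\lambda_k}/(2\cosh\lambda_k)$, and $\mu_k=t_k$ otherwise. The unsafe prior exchanges these probabilities.

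*Step 3: the priors separate $d$.* The function $\log\cosh$ is convex, vanishes at zero, and satisfies $\log\cosh\lambda\ge\frac13\min\{\lambda,\lambda^2\}$. By (11),
$$\log\mathbb E_0e^{y_k\mu_k}=\log\frac{\cosh(\lambda_k-y_kt_k)}{\cosh\lambda_k}\le-\frac{y_kt_k}{\lambda_k}\log\cosh\lambda_k\le-\frac{t_0}3\Gamma(y_k).$$
Thus $\mathbb E_0e^{zd}=\mathbb E_1e^{-zd}\le e^{-2L}$. By Markov's inequality, $d>-\Delta$ has safe probability at most $\alpha$, and $d\le0$ has unsafe probability at most $\alpha^2$. Any certificate for margin $\Delta$ therefore satisfies (8).

*Step 4: the transcripts are close.* For $\Lambda\ge1$,
$$\min\{\Lambda,\phi(n)\}\le\sqrt\Lambda\,\varepsilon tn+\varepsilon^2tn\le2\sqrt\Lambda\,\varepsilon tn.\tag{12}$$
Let $f_\pm$ be the transcript densities given $\mu_k=\pm t_k$, with the safe prior elsewhere. The negative value has safe probability at least $1/2$, so $\mathbb E_{f_-}n_k\le2\mathbb E_0n_k$.

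Suppose $\lambda_k\le1$. The densities of $\mathbb P_0$ and $\mathbb P^{(k)}$ differ by $(f_--f_+)\tanh\lambda_k$, and the latter density is at least $(f_-+f_+)/(1+e^2)$. The $\chi^2$ bound, (7), and (12) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P^{(k)})\le C\lambda_k^2h^2(f_-,f_+)\le C\lambda_k^2\varepsilon t_k\mathbb E_0n_k.$$

Suppose $\lambda_k>1$. The law $\mathbb P_0$ is a mixture of $f_-$ and $\mathbb P^{(k)}$. Apply convexity, then (6) and (12) with $\Lambda=\log(1+e^{2\lambda_k})\le3\lambda_k$. This gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P^{(k)})\le\mathrm{KL}(f_-\|\mathbb P^{(k)})\le C\sqrt{\lambda_k}\,\varepsilon t_k\mathbb E_0n_k.$$

In both cases the bound is $C\gamma\varepsilon\,\mathbb E_0n_k$, by (11). Equation (9) now gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\gamma\varepsilon N=Cc_1L,$$
where $C$ does not depend on $c_1$. For small $c_1$, this contradicts (8). The larger of the two lower bounds is at least half their sum. ∎

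### A.4 Proof of Theorem 2(a)

Write $x_k=\mu_k-\theta\in[-1,1]$ and $\mathcal H=\mathcal H(F_{w,\mu})$. Define
$$\nu_l=\sum_kw_k\min\{x_k^2/\tau_l^2,1\}.$$

**The center.** Fix $\theta^*\in\mathcal I$, and define $G$ and $I$ about $\theta^*$ as in Appendix A.1. For each client,
$$\min\Bigl\{\frac{|x_k|}{\tau_l},1\Bigr\}\le\min\Bigl\{\frac{|\theta-\theta^*|}{\tau_l},1\Bigr\}+\sum_{i\ge0}\mathbf 1\{|\mu_k-\theta^*|>\tau_{i+1}\}\min\Bigl\{\frac{\tau_i}{\tau_l},1\Bigr\}.$$
Two geometric sums give $\sum_l\sqrt{\tau_l}\min\{u/\tau_l,1\}\le7\sqrt u$ for $u\ge0$. By Minkowski's inequality and the monotonicity of $G$,
$$\sum_l\sqrt{\tau_l\nu_l}\le7\sqrt{|\theta-\theta^*|}+7\sum_i\sqrt{\tau_iG(\tau_{i+1})}\le7\sqrt{|\theta-\theta^*|}+CI.$$
Also $\mathbb E|\theta-\theta^*|\le\sum_kw_k|\mu_k-\theta^*|+\varepsilon\le I^2+\varepsilon$. Optimizing over $\theta^*$ yields
$$\mathbb E\Bigl(\sum_l\sqrt{\tau_l\nu_l}\Bigr)^2\le C(\mathcal H+\varepsilon).\tag{13}$$

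**The pilot.** Condition on $\theta$ and put $\tilde\nu_l=\mathbb E\hat\nu_l$. The probe variance is at most $\tau_J^2\le\delta_l\tau_l^2$. Hence $\tilde\nu_l\le2\nu_l+2\delta_l$ and $\nu_l\le2\tilde\nu_l+2\delta_l$.

Since $\delta_l\ge\varepsilon^{3/2}$, Bernstein's inequality gives $|\hat\nu_l-\tilde\nu_l|\le(\tilde\nu_l+\delta_l)/2$ except with probability $2\exp(-cC_1L/\sqrt\varepsilon)$. For a sufficiently large constant $C_1$, these inequalities hold for all $l\le J$ on an event $\mathcal G$ of probability at least $1-\alpha\varepsilon^2$. On $\mathcal G$,
$$\nu_l\le4\beta_l,\qquad\beta_l\le5(\nu_l+\delta_l).$$
Since $\sum_l\sqrt{\tau_l\delta_l}\le C\sqrt\varepsilon$, (13) gives
$$\mathbb E[\Sigma^2\mathbf 1_{\mathcal G}]\le C(\mathcal H+\varepsilon).\tag{14}$$
For every pilot outcome, $\beta_l$ is nondecreasing in $l$, $\beta_J\ge1$, and $\delta_l\le\beta_l\le2$. Consequently
$$\sum_lq_l<1,\qquad q_l\ge\tau_J^{3/2},\qquad\sqrt{\varepsilon/2}\le\Sigma\le4.$$

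**The screen.** Consider $\mathrm{Screen}(k,\tau,s)$, with running means $\bar Y_i$ and $x=x_k$. Its error is always at most $4\tau+\max_i|\bar Y_i-x|$. The maximum exceeds $u\tau$ with probability at most $2\sum_ie^{-iu^2/2}$. The mean squared error is therefore at most $C\tau^2$ for every $x$.

If $|x|\le2\tau$, surviving probe $i$ requires $|\bar Y_i-x|>2\tau$, which has probability at most $2e^{-2i}$. The expected number of probes is then at most two. By Cauchy–Schwarz, the mean squared error is at most $x^2+C\tau^2e^{-s}$.

Now average over $k\sim w$, given a pilot outcome in $\mathcal G$. For $0<l<J$,
$$\mathbb E(X_l-x_k)^2\le C\tau_l^2(\nu_l+\beta_l)\le C\tau_l^2\beta_l,$$
and the expected number of probes is at most $2+\nu_l\lceil\log(6/\beta_l)\rceil\le C$. At the endpoints,
$$\mathbb E(X_0-x_k)^2\le\nu_1\le4\beta_1,\qquad\mathbb E(X_J-x_k)^2\le\tau_J^2\beta_J.$$
Monotonicity of $\beta_l$ gives, for $1\le l\le J$,
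$$\mathbb E(X_l-X_{l-1})^2\le C\tau_l^2\beta_l,\qquad\mathbb E[\text{cost of }X_l\text{ and }X_{l-1}]\le\frac C{\varepsilon\tau_l}.\tag{15}$$

**Validity.** Condition on any outcome of the center and pilot. Put $b=\rho/\Delta\ge1$. Since $(u-b)_+\le u^2/(4b)$, the projection in $X_J$ creates bias at most $\tau_J^2/(4b)\le\Delta/4$. The level expectations telescope, so
$$d\le\mathbb E\zeta\le d+\Delta/2.$$
Moreover, $|\zeta|\le2+3b\tau_J^{-3/2}\le C\Sigma/\Delta$. On $\mathcal G$, (15) gives
$$\operatorname{Var}\zeta\le C\sum_l\tau_l^2\beta_l/q_l=C\Sigma.$$
Choose $C_2\ge1$ larger than both constants.

Then $z|\zeta|\le1/16$ always. If $d>0$, the capital is a nonnegative supermartingale. Ville's inequality bounds the firing probability by $\alpha$, whether or not $\mathcal G$ occurs.

**Power.** Suppose $d\le-\Delta$ and $\mathcal G$ occurs. Then $\bar\zeta=\mathbb E\zeta\le-\Delta/2$, and
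$$\mathbb E(1-z\zeta)^{-1}\le1+z\bar\zeta+2z^2(\operatorname{Var}\zeta+\bar\zeta^2)\le1+z\bar\zeta/2\le e^{-z\Delta/4}.$$
By Markov's inequality, the capital after $T$ increments is below $1/\alpha$ with probability at most $\alpha^{-1}e^{-Tz\Delta/4}\le\alpha$. Including $\mathcal G^c$, the probability of not firing is at most $2\alpha$.

**Cost.** The center and pilot use at most $CL/\varepsilon^4\le CL/\Delta^2$ records.

On $\mathcal G$, each increment has expected cost at most $C\sum_lq_l/(\varepsilon\tau_l)=C\Sigma/\varepsilon$, and $T\le CL\Sigma/\Delta^2$. By (14), this contributes at most $CL(1+\mathcal H/\varepsilon)/\Delta^2$.

Outside $\mathcal G$, each screen uses at most $C\log(e/\varepsilon)\le C/\varepsilon$ probes. The conditional expected cost is then at most $CL/(\varepsilon^2\Delta^2)$, and this event has probability at most $\varepsilon^2$. ∎

### A.5 Proof of Theorem 2(b)

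**Attainment.** By Hoeffding's inequality, $d\le-\Delta$ with probability at least $1-\alpha^2$. For a fixed center, the realized tail $\hat G(t)$ of $F_{w,\mu}$ has mean $G(t)$. Cauchy–Schwarz gives
$$\mathbb E\sqrt{\hat G(s)\hat G(t)}\le\sqrt{G(s)G(t)}.$$
Expanding the square in (4) shows that $\mathbb E\mathcal H(F_{w,\mu})\le\mathcal H(F)$. Part (a) now gives the claims about screening.

For the lower bound, the safe prior draws each contrast from $F$. We construct an i.i.d. unsafe prior with mean at least $\Delta$. Under it, $d\le0$ has probability at most $\alpha^2$, so (8) applies. Write $\bar N=\sum_k\mathbb E_0n_k$, $\mathcal H=\mathcal H(F)$, and $c_0=r_\star(1-r_\star)/4$.

**Case 1: $\mathcal H\le c_0\varepsilon$.** Let $p=r_\star+\mu$. Since $\mathcal I$ has length one, (5) gives $\operatorname{Var}p\le c_0$. For small $\Delta$, it follows that $\mathbb E\,p(1-p)\ge c_0$.

Replace $p$ by $p'=p+\vartheta p(1-p)$, where $\vartheta=3\Delta/c_0\le1/2$. This raises the mean by at least $3\Delta$. Since $p'(1-p')\ge p(1-p)/2$, each record has divergence at most $\vartheta^2$. Convexity, (10), and (8) give $\vartheta^2\bar N\ge L/20$, which proves the claim in this case.

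**Case 2: $\mathcal H>c_0\varepsilon$.** We perturb all scales of $F$ simultaneously.

*Step 1: the scales.* Let $Q$ be the quantile function of $F$. Put
$$R(u)=Q(1-u)-Q(u),\qquad0<u<1/4.$$
For $l\ge0$, let $B_l=\{u:\tau_{l+1}<R(u)\le\tau_l\}$ and $p_l=4|B_l|$.

If $U$ is uniform on $(0,1)$, then $U'=\min\{U,1-U\}/2$ is uniform on $(0,1/4)$, and $|Q(U)-Q(1/2)|\le R(U')$. Taking $\theta=Q(1/2)$ in (4) gives
$$\sqrt{\mathcal H}\le\sum_l\int_0^{\tau_l}\sqrt{p_l/t}\,dt=2\sum_l\sqrt{p_l\tau_l}.$$
Retain the levels $\mathcal L=\{l:\sqrt{p_l\tau_l}\ge c_2\varepsilon\}$, where $c_2=c_0/784$. The other levels contribute at most
$$\sum_l\min\{c_2\varepsilon,\sqrt{\tau_l}\}\le\sqrt{c_2\varepsilon}\sum_l\tau_l^{1/4}\le7\sqrt{c_2\varepsilon}\le\sqrt{\mathcal H}/4.$$
Therefore
$$\Xi:=\sum_{l\in\mathcal L}\sqrt{p_l\tau_l}\ge\sqrt{\mathcal H}/4,\qquad|\mathcal L|\le C\log(e/\varepsilon)\le C/\varepsilon.$$

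*Step 2: the unsafe prior.* Set $\vartheta=24\Delta/\Xi$. For $l\in\mathcal L$ and $u\in B_l$, define
$$g(1-u)=-g(u)=\frac\vartheta{\sqrt{p_l\tau_l}},$$
and let $g=0$ elsewhere. Then $\int g=0$. Also $|g|\le C\Delta/\varepsilon^{3/2}\le1/2$, because $\Delta\le c\varepsilon^2$.

The unsafe prior takes $\mu=Q(U)$, where $U$ has density $1+g$. This raises the mean by
$$\int_0^{1/4}|g(u)|R(u)\,du\ge\vartheta\Xi/8=3\Delta.$$

*Step 3: information per record.* Fix a client $k$. Let $f_u$ be the transcript density given $\mu_k=Q(u)$, with the safe prior elsewhere. Put $f=\int_0^1f_u\,du$ and $\dot f=\int_0^1g(u)f_u\,du$. The laws $\mathbb P_0$ and $\mathbb P^{(k)}$ have densities $f$ and $f+\dot f$, with $|\dot f|\le f/2$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P^{(k)})\le\int\dot f^2/f.$$
Because $\int g=0$,
$$\dot f=2\int_{1/4}^{3/4}\!\int_0^1g(u)(\sqrt{f_u}-\sqrt{f_v})(\sqrt{f_u}+\sqrt{f_v})\,du\,dv.$$
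Over the same domain, $2\iint(\sqrt{f_u}+\sqrt{f_v})^2\le6f$. Cauchy–Schwarz yields
$$\mathrm{KL}(\mathbb P_0\|\mathbb P^{(k)})\le12\int_{1/4}^{3/4}\!\int_0^1g(u)^2h^2(f_v,f_u)\,du\,dv.$$
If $u$ or $1-u$ belongs to $B_l$ and $v\in[1/4,3/4]$, then $|Q(u)-Q(v)|\le\tau_l$. Apply (7) with the expectation under $f_v$. The inner integral is at most
$$72\,\vartheta^2\,\mathbb E_{f_v}\sum_{l\in\mathcal L}\Bigl(\min\{\tau_l^{-1},\,\varepsilon^2n_k^2\tau_l\}+\varepsilon^2n_k\Bigr).$$
The minima form two geometric sums, with total at most $4\varepsilon n_k$. The remaining terms total $\varepsilon^2|\mathcal L|n_k\le C\varepsilon n_k$. Integrating over $v$ gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P^{(k)})\le C\vartheta^2\varepsilon\,\mathbb E_0n_k.$$

Finally, (8) and (9) give
$$\frac L{20}\le C\vartheta^2\varepsilon\bar N\le\frac{C\Delta^2\varepsilon\bar N}{\mathcal H}.$$
Since $\mathcal H/\varepsilon>c_0$, this implies $\bar N\ge cL\Delta^{-2}(1+\mathcal H/\varepsilon)$. ∎
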